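\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\def\cN{{\cal N}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{On the Sterile Insect Technique with residual fertility:\\
a short proof of the elimination threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-sex model of the Sterile Insect Technique studied by
Aronna and Dumont, in which a fraction $\epsilon$ of the released males stays
fertile and the wild population has basic offspring number $\cN_F>1$. Their
main result is that control fails if $\epsilon\cN_F>1$ whereas, if
$\epsilon\cN_F<1$, large enough constant, periodic or feedback releases
eliminate the wild population. We give a short, self-contained proof. For
constant releases above the critical rate, one inequality shows that the
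larger of the two rescaled wild populations decays exponentially. It replaces
linearization, the Dulac criterion and the Poincar\'e--Bendixson theorem. For
impulsive feedback, when sterile males die at least as fast as wild males, one
first-crossing argument covers both synchronized and sparse measurements, with
one hypothesis fewer.

In the arXiv version of their paper, the equation for the critical rate and
the two impulsive feedback gains contain errors. We prove the corrected
statements and show that the printed ones are false.
\end{abstract}

\section{Introduction}

The Sterile Insect Technique (SIT) reduces a pest or vector population by
flooding it with irradiated males. Irradiation may leave a fraction $\epsilon$
of these males fertile, and one needs to know how large a fraction can be
tolerated.

Aronna and Dumont \cite{AD} answered this question for the sex-structured
model of Bliman, Cardona-Salgado, Dumont and Vasilieva \cite{BCDV}. The
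threshold is $\cN_F^{-1}$, where $\cN_F>1$ is the female basic offspring
number. Above it, SIT fails \cite[Proposition 2(ii)]{AD}. Below it, the wild
population is eliminated by each of the following strategies:
\begin{itemize}
\item constant releases above the critical rate at which the positive
equilibria disappear \cite[Proposition 2(i) and Section 2.2]{AD};
\item periodic impulsive releases above an explicit size
\cite[Theorem 1]{AD};
\item a nonlinear feedback, either continuous \cite[Proposition 3]{AD} or
impulsive \cite[Theorems 2 and 3]{AD}. The impulsive one assumes that sterile
males die at least as fast as wild males, and uses a finite total number of
them.
\end{itemize}
We prove all these parts of the threshold theorem.

For constant releases, the only proofs we know in this model are those of
\cite{BCDV} (for $\epsilon=0$) and \cite{AD}. They linearize at the origin,
exclude closed orbits with a Dulac function, and apply the
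Poincar\'e--Bendixson theorem to the bounded trajectories. Monotone comparison
\cite{ADY,B} and Lyapunov functions \cite{AAC} have been used for SIT models
with an aquatic stage, but the present model is not cooperative. Our
observation is that the number of births per male--female pair decreases with
the size of each sex. This reduces the problem to the ray that carries the
equilibria, and shows that a weighted maximum of the two populations is a
Lyapunov function. Such functions are a standard tool for monotone systems
\cite{DIRR,FBJ}. What we add is inequality \eqref{key}, which makes one
available here and gives an explicit rate.

For feedback releases we keep the idea, due to \cite{BCDV,AD}, of bounding the
solution by that of a linear system. In \cite{AD}, synchronized and sparse
measurements are treated by two separate computations. Each verifies that
there are enough sterile males by means of a bound which presupposes that
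there are enough. We replace both computations by one first-crossing argument,
which also removes this circularity and a restriction on the feedback
parameter. For periodic releases the argument of \cite{BCDV,AD} takes a few
lines, and we only repeat it.

All references to \cite{AD} are to the arXiv version of May 2020; we have not
compared it with the journal version. Three of its formulas must be corrected:
a sign in the equation for the critical rate, a sign in the gain of its
Theorem 2, and repeated factors and an index in the gain of its Theorem 3. The
corrections are given in Remarks \ref{remPhi} and \ref{remK}. We do not
discuss the borderline case $\epsilon\cN_F=1$, the stability of positive
equilibria, or the two-phase and mixed strategies simulated in \cite{AD}.

The paper is organized as follows. Sections 2, 3 and 4 treat constant,
periodic and feedback releases, and each result is stated at the end of its
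proof. Section 5, which the proofs do not use, shows that the printed formulas
fail. Section 6 concludes.

\section{The SIT model with continuous releases}

Let $M$, $F$ and $M_S$ denote the wild males, wild females and sterile males.
The model of \cite{AD} is
\begin{equation}\label{sit}
\dot M=r\rho\,gF-\mu_M M,\qquad \dot F=(1-r)\rho\,gF-\mu_F F,
\end{equation}
where
\[
g\coloneqq\varphi\,e^{-\beta(M+F)},\qquad
\varphi\coloneqq\frac{M+\epsilon\gamma M_S}{M+\gamma M_S}\in[\epsilon,1].
\]
Here $r\in(0,1)$ is the sex ratio and $\epsilon\in[0,1)$ is the residual
fertility. The fecundity $\rho$, the competition coefficient $\beta$, the
competitiveness $\gamma$ of sterile males and the death rates
$\mu_M,\mu_F,\mu_S$ are positive. The basic offspring numbers are
\[
\cN_M\coloneqq\frac{r\rho}{\mu_M},\qquad
\cN_F\coloneqq\frac{(1-r)\rho}{\mu_F},
\]
and we assume throughout that $\cN_F>1$. The input $M_S\ge0$ is piecewise
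continuous and right-continuous. Solutions are nonnegative, with
$M+\gamma M_S>0$ so that $g$ is defined. They cannot blow up, because
$0\le g\le1$.

In the variables $u\coloneqq M/\cN_M$ and $v\coloneqq F/\cN_F$, both sexes
relax towards the same birth term $B\coloneqq gF$:
\begin{equation}\label{uv}
\dot u=\mu_M(B-u),\qquad \dot v=\mu_F(B-v).
\end{equation}
Under a constant release rate $\Lambda>0$ we have
$\dot M_S=\Lambda-\mu_SM_S$. As in \cite{AD}, in this section we fix $M_S$ at
its steady state $\Lambda/\mu_S$, unless stated otherwise. We set
\[
a\coloneqq\frac{\gamma\Lambda}{\mu_S},\qquad
c\coloneqq\beta\Big(1+\frac{\cN_F}{\cN_M}\Big),\qquad
G(x)\coloneqq\cN_F\,\frac{x+\epsilon a}{x+a}\,e^{-cx}.
\]
On the ray $u=v$ we then have $B=G(M)\,u$.

\subsection{Positive equilibria}

By \eqref{uv}, the positive equilibria are the points of the ray $u=v$ with
$M>0$ and $G(M)=1$. On $[0,\infty)$, $G-1$ has the sign of
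\[
f(x)\coloneqq\cN_F\,\frac{x+\epsilon a}{x+a}-e^{cx}.
\]
This function is strictly concave, starts from $f(0)=\epsilon\cN_F-1$ and
tends to $-\infty$.

Suppose that $\epsilon\cN_F<1$. Then
\[
(x+a)f(x)=(e^{cx}-\epsilon\cN_F)\big(\psi(x)-a\big),\qquad
\psi(x)\coloneqq\frac{x\,(\cN_F-e^{cx})}{e^{cx}-\epsilon\cN_F}.
\]
The function $\psi$ is positive exactly for $0<cx<\ln\cN_F$, so it attains a
maximum $a_{\rm crit}>0$. The maximum of $f$ is positive, zero or negative
according as $a<a_{\rm crit}$, $a=a_{\rm crit}$ or $a>a_{\rm crit}$. By
concavity, $f$ then has two, one or no positive zeros.

Suppose that $\epsilon\cN_F>1$. Then $f$ has exactly one positive zero, and
there $e^{cx}>\epsilon\cN_F$. Moreover, for any input $M_S$ and $F(0)>0$, the
bound $\varphi\ge\epsilon$ gives
$\dot F/F\ge\mu_F(\epsilon\cN_Fe^{-\beta(M+F)}-1)$. If
$\limsup(M+F)$ were smaller than $\beta^{-1}\ln(\epsilon\cN_F)$, then $F$
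would grow exponentially, a contradiction. We have proved the following.

\begin{prop}\label{eq}
\begin{itemize}
\item[(i)] Let $\epsilon<\cN_F^{-1}$ and
\[
\Lambda_{\rm crit}^\epsilon\coloneqq\frac{\mu_S}{\gamma}\,
\max_{x\ge0}\frac{x\,(\cN_F-e^{cx})}{e^{cx}-\epsilon\cN_F}.
\]
System \eqref{sit} has two positive equilibria for
$0<\Lambda<\Lambda_{\rm crit}^\epsilon$, one for
$\Lambda=\Lambda_{\rm crit}^\epsilon$, and none for
$\Lambda>\Lambda_{\rm crit}^\epsilon$.
\item[(ii)] Let $\epsilon>\cN_F^{-1}$. For every $\Lambda>0$ there is exactly
one positive equilibrium, and its components exceed those of
\[
\frac{\ln(\epsilon\cN_F)}{\beta(\cN_M+\cN_F)}\,(\cN_M,\cN_F).
\]
For every input $M_S$, constant or not, solutions with $F(0)>0$ satisfy
$\limsup_{t\to\infty}(M+F)\ge\beta^{-1}\ln(\epsilon\cN_F)$.
\end{itemize}
\end{prop}

\begin{rem}[The critical rate as a root]\label{remPhi}
To recover the form used in \cite{AD}, let $\epsilon<\cN_F^{-1}$,
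$\Phi\coloneqq(1-\epsilon)ca/2$ and $\zeta\coloneqq c(x+\epsilon a)$. Then
\[
G=\cN_F\,\frac{\zeta}{\zeta+2\Phi}\,
\exp\Big(\frac{2\epsilon\Phi}{1-\epsilon}-\zeta\Big).
\]
On $\zeta>0$, the only critical point of this expression is its maximum. It is
given by $\zeta(\zeta+2\Phi)=2\Phi$, that is, $\zeta=2/(1+\sqrt{1+2/\Phi})$.
The maximum exceeds $1$ for $a<a_{\rm crit}$ and equals $1$ for
$a=a_{\rm crit}$. Hence
$\Lambda_{\rm crit}^\epsilon=2\mu_S\Phi_\epsilon/((1-\epsilon)\gamma c)$,
where $\Phi_\epsilon$ is the smallest positive root of
\begin{equation}\label{trans}
1+\Phi\Big(1+\sqrt{1+2/\Phi}\Big)
=\cN_F\exp\Big(\frac{2\epsilon\Phi}{1-\epsilon}
-\frac{2}{1+\sqrt{1+2/\Phi}}\Big).
\end{equation}
In \cite[eq.~(11)]{AD}, the term $2\epsilon\Phi/(1-\epsilon)$ has the opposite
sign.
\end{rem}

\subsection{Asymptotic behavior}

Let $V\coloneqq\max(u,v)$ and $w\coloneqq\min(u,v)$, so that $uv=Vw$. For
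$u,v>0$, the births per pair,
\[
Q(u,v)\coloneqq\frac{B}{uv}
=\cN_M\cN_F\,\frac{1+\epsilon a/M}{M+a}\,e^{-\beta(M+F)},
\]
decrease in each variable. Therefore
\begin{equation}\label{key}
B=Vw\,Q(u,v)\le Vw\,Q(w,w)=G(\cN_Mw)\,V.
\end{equation}
By continuity, $B\le G(\cN_Mw)V$ also holds when $uv=0$.

Now let $\epsilon<\cN_F^{-1}$ and $\Lambda>\Lambda_{\rm crit}^\epsilon$. Then
$G<1$ on $[0,\infty)$ and $G$ vanishes at infinity, so
$R\coloneqq\max_{x\ge0}G(x)<1$. By \eqref{uv}, the right derivative of $V$
equals $\mu_M(B-V)$ or $\mu_F(B-V)$. By \eqref{key}, it is at most
$-(1-R)\min(\mu_M,\mu_F)V$. Integration gives the result.

\begin{thm}[Elimination by constant releases]\label{const}
If $\epsilon<\cN_F^{-1}$ and $\Lambda>\Lambda_{\rm crit}^\epsilon$, then $R<1$
and every solution of \eqref{sit} satisfies
\[
V(t)\le V(0)\,e^{-(1-R)\min(\mu_M,\mu_F)\,t},\qquad
V=\max\Big(\frac{M}{\cN_M},\frac{F}{\cN_F}\Big).
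\]
In particular, the origin is globally exponentially stable.
\end{thm}

\begin{rem}
Since $g$ is nonincreasing in $M_S$, the estimate holds for every input
$M_S(t)\ge\Lambda/\mu_S$. Applied with a slightly smaller $\Lambda$ after a
finite time, it also gives elimination when $M_S$ is any nonnegative solution
of $\dot M_S=\Lambda-\mu_SM_S$.
\end{rem}

\section{Periodic impulsive releases}

Suppose that $\tau\Lambda_j\ge0$ sterile males are released at each time
$j\tau$, $j\in\mathbb N$:
\begin{equation}\label{imp}
\dot M_S=-\mu_SM_S\quad(t\notin\tau\mathbb N),\qquad
M_S(j\tau)=M_S(j\tau^-)+\tau\Lambda_j.
\end{equation}
For $\Lambda_j\equiv\Lambda>0$, the periodic solution is
$M_{S,\rm per}(t)=\tau\Lambda e^{-\mu_St}/(1-e^{-\mu_S\tau})$ on $[0,\tau)$.
We take it as the input and argue as in \cite{BCDV,AD}. Since
$Me^{-\beta M}\le1/(e\beta)$, we have
\[
g\le\epsilon+\frac{1-\epsilon}{e\beta\gamma M_{S,\rm per}},
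\qquad\text{where}\qquad
\frac1\tau\int_0^\tau\frac{dt}{M_{S,\rm per}}
=\frac{2(\cosh(\mu_S\tau)-1)}{\mu_S\tau^2\Lambda}.
\]
For $\epsilon<\cN_F^{-1}$, this periodic bound on $g$ has mean less than
$\cN_F^{-1}$ exactly when
\begin{equation}\label{per}
\Lambda>\frac{2(\cosh(\mu_S\tau)-1)}{\mu_S\tau^2}\,
\frac{(1-\epsilon)\cN_F}{e\beta\gamma\,(1-\epsilon\cN_F)}.
\end{equation}
In that case $F$ decays exponentially, because
$\dot F=(1-r)\rho(g-\cN_F^{-1})F$. So does $M$, because
$\dot M\le r\rho F-\mu_MM$.

\begin{thm}[Elimination by periodic releases]
Let $\epsilon<\cN_F^{-1}$ and $\tau>0$. Under \eqref{per}, all solutions of
\eqref{sit} with $M_S=M_{S,\rm per}$ tend exponentially to the origin.
\end{thm}

\section{Closed-loop control}

Fix $\theta>0$ with $\theta+\epsilon<\cN_F^{-1}$, and set
\[
k\coloneqq\cN_F^{-1}-\theta,\qquad \delta\coloneqq(1-r)\rho\theta,\qquad
\kappa(x)\coloneqq\frac1\gamma\,
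\frac{e^{-\beta x}-k}{k-\epsilon e^{-\beta x}}.
\]
As $k>\epsilon$, the function $\kappa$ is bounded on $[0,\infty)$. Clearing
denominators shows that, for every $x\ge0$,
\begin{equation}\label{equiv}
M_S\ge\kappa(x)M\iff\varphi\,e^{-\beta x}\le k.
\end{equation}
With $X\coloneqq(M,F)^T$, system \eqref{sit} reads
\[
\dot X=AX-(k-g)\rho F\begin{pmatrix}r\\1-r\end{pmatrix},\qquad
A\coloneqq\begin{pmatrix}-\mu_M&r\rho k\\0&-\delta\end{pmatrix}.
\]
The two rows of $e^{tA}$ are
\[
L(t)\coloneqq e^{-\mu_Mt}
\Big(1,\ r\rho k\int_0^te^{(\mu_M-\delta)s}\,ds\Big)
\qquad\text{and}\qquad(0,\ e^{-\delta t}).
\]
They are nonnegative for $t\ge0$, so variation of constants gives,
componentwise,
\begin{equation}\label{comp}
g\le k\ \text{ on }[t_0,t)\quad\Longrightarrow\quad
X(t)\le e^{(t-t_0)A}X(t_0).
\end{equation}
In particular, if $g\le k$ at all times, then
\begin{equation}\label{decay}
M(t)\le\big(M(0)+r\rho k\,t\,F(0)\big)e^{-\min(\mu_M,\delta)t},\qquad
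F(t)\le F(0)e^{-\delta t}.
\end{equation}
Taking $x=M+F$ in \eqref{equiv} settles the continuous case.

\begin{prop}[Continuous feedback]
Let $\theta>0$ and $\theta+\epsilon<\cN_F^{-1}$. A solution of \eqref{sit}
along which $M_S\ge\kappa(M+F)\,M$ satisfies \eqref{decay}.
\end{prop}

\subsection{Impulsive releases with synchronized or sparse measurements}

Assume that $\mu_S\ge\mu_M$, as in \cite[eq.~(2)]{AD}. Releases follow
\eqref{imp}, and the measurements are $X_n\coloneqq X(np\tau)$, for a fixed
integer $p\ge1$. For $j=np+m$ with $0\le m<p$, let $h\coloneqq(m+1)\tau$ be
the time from the last measurement to release $j+1$. Define
\begin{equation}\label{gain}
x_j\coloneqq M(np\tau)e^{-\mu_Mh}+F(np\tau)e^{-\mu_Fh},\qquad
K_j\coloneqq e^{\mu_S\tau}\kappa(x_j)L(h).
\end{equation}
The feedback rule is that release $j$ brings the sterile population to at
least $K_jX_n$. Writing $|y|_+\coloneqq\max(y,0)$, this means
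\begin{equation}\label{rule}
\tau\Lambda_j\ge\big|K_jX_n-M_S(j\tau^-)\big|_+ .
\end{equation}

We claim that $g<k$ at all times along every nonzero solution. Otherwise, by
right-continuity, there is a first time $T$ with $g(T)\ge k$. Choose $j=np+m$
with $j\tau\le T<(j+1)\tau$, and let $s\coloneqq T-np\tau<h$. If
$\kappa(x_j)>0$, then
\[
M_S(T)\ \ge\ \kappa(x_j)\,e^{\mu_S(h-s)}L(h)X_n
\ \ge\ \kappa(x_j)\,L(s)X_n\ \ge\ \kappa(x_j)\,M(T).
\]
The first step follows from \eqref{imp} and \eqref{rule}. The second holds
because $\mu_S\ge\mu_M$ and $e^{\mu_Mt}L(t)$ is nondecreasing. The third is
\eqref{comp} on $[np\tau,T)$. If $\kappa(x_j)\le0$, the inequality
$M_S(T)\ge\kappa(x_j)M(T)$ is trivial. In both cases \eqref{equiv} gives
$\varphi(T)e^{-\beta x_j}\le k$.

Births are nonnegative, so $X_n\ne0$ and
\[
M(T)+F(T)\ge M(np\tau)e^{-\mu_Ms}+F(np\tau)e^{-\mu_Fs}>x_j.
\]
Hence $g(T)<k$, a contradiction.

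This proves the claim, and with it \eqref{decay}, which is trivial for the
zero solution. The rows $K_j$ are bounded and $X_n$ decays geometrically, so
$\sum_j|K_jX_n|_+$ is finite. We obtain the following result.

\begin{thm}[Elimination by impulsive feedback]\label{fb}
Let $\mu_S\ge\mu_M$, $\tau>0$, $p\ge1$, and $\theta>0$ with
$\theta+\epsilon<\cN_F^{-1}$. If \eqref{rule} holds for all $j=np+m$, then the
solution of \eqref{sit}, \eqref{imp} satisfies \eqref{decay}. Thus $(M,F)$
tends to the origin exponentially, at any rate less than $\min(\mu_M,\delta)$,
whatever the initial condition. If in addition $\tau\Lambda_j\le|K_jX_n|_+$
for all $j$, then $\sum_j\Lambda_j<\infty$.
\end{thm}

\begin{rem}[Relation with Theorems 2 and 3 of \cite{AD}]\label{remK}
For $p=1$ and $\delta\ne\mu_M$,
\[
K_n=\kappa(x_n)\,e^{(\mu_S-\mu_M)\tau}
\Big(1,\ \frac{r\rho k}{\mu_M-\delta}\big(e^{(\mu_M-\delta)\tau}-1\big)\Big).
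\]
This is the gain derived just before \cite[Theorem 2]{AD}. In the statement of
that theorem, the denominator is printed as $\mu_M+\delta$.

For general $p$, substituting
\[
M_S(j\tau^-)=M_S(np\tau^-)e^{-m\mu_S\tau}
+\tau\sum_{i=0}^{m-1}\Lambda_{np+i}\,e^{-(m-i)\mu_S\tau}
\]
into \eqref{rule} gives the condition of \cite[Theorem 3]{AD}, with two
corrections. There, the factors $M(np\tau)$ and $F(np\tau)$ appear twice. Also
$x_j$ and $L$ are evaluated with $m\tau$ in place of $h=(m+1)\tau$, so that
the case $p=1$ does not reduce to the synchronized rule.

Both theorems of \cite{AD} further assume that
$\theta+\epsilon<(\mu_S/\mu_F)\cN_F^{-1}$. Theorem \ref{fb} does not.
\end{rem}

\section{Numerical examples}

\subsection{The printed critical rate}

Let $0<\epsilon<\cN_F^{-1}$. With the sign printed in \cite{AD}, the right
side of \eqref{trans} decreases in $\Phi$. The left side increases, and it is
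the larger of the two at $\Phi_\epsilon$. The printed root is therefore
smaller than $\Phi_\epsilon$. For release rates between the two corresponding
values, \cite[Proposition 2]{AD} predicts no positive equilibrium, whereas
Proposition \ref{eq} gives two. For the \emph{Aedes albopictus} values
$\cN_F=49.95$ and $\epsilon=0.015$ of \cite{AD}, the printed root is about
$7$, while $\Phi_\epsilon\approx13.3$.

\subsection{The printed feedback gains}

The values
\[
\mu_M=\mu_F=\mu_S=\gamma=p=1,\quad r=\beta=\tfrac12,\quad \rho=20,\quad
\epsilon=0,\quad\theta=0.099,\quad\tau=200
\]
meet the hypotheses of \cite[Theorems 2 and 3]{AD}. Start from $M=F=2$ with no
sterile males. Then $M\equiv F$ and $\kappa(M+F)=1000e^{-M}-1$. Between
releases the ratio $z\coloneqq M_S/M$ is nonincreasing, and
\[
\frac{\dot M}{M}=\frac{10e^{-M}}{1+z}-1,\qquad
\dot W=10e^{-M}-1\quad\text{for }W\coloneqq\ln M-z.
\]
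Thus $M\le3$ at all times. While $M\le0.1$, we have $W<0$ and $\dot W\ge8$. In
each case below we use the smallest nonnegative releases that the rule allows.

\medskip
\noindent\emph{The two printed theorems.}
Suppose that $M\to0$. The rule of \cite[Theorem 2]{AD} releases at most
$999\big(1+\frac{e^2-1}{199}\big)M<1100M$. The rule of \cite[Theorem 3]{AD}
releases at most $999e^{200}M^2$, which is eventually below $1100M$ as well.
Eventually, then, $W$ gains at least $1600$ in each period and loses at most
$1100$ at each release. This contradicts $W<0$, so both printed statements are
false.

\medskip
\noindent\emph{The index in $x_j$.}
Even with the correct row $L(h)$, one cannot evaluate $x_j$ with $m\tau$ in
place of $h$, as is done in the derivation preceding \cite[Theorem 3]{AD}.
Here that rule raises $z$ only to $e^2(1000e^{-M}-1)$, which is less than
$1000$ if $M\ge2$. Suppose that $M\ge2$ and $z\le1000$ just after a release,
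and count time from that release.

On $[13,200)$ we have $M_S\le3000e^{-t}\le0.01$. Since $W(13)\ge-1013$, $M$
exceeds $0.1$ at some time in $[13,140]$. For $t\ge13$ and $0.1\le M\le2$, we
have $z\le0.1$, and hence $\dot M/M>1/5$. So $M\ge2$ on $[155,200]$. By
induction $M(n\tau)\ge2$ for all $n$, and the population persists.

\section{Conclusion}

Elimination below the threshold $\epsilon\cN_F=1$ follows from elementary
bounds on the birth term, with no phase-plane theory. For constant releases,
inequality \eqref{key} turns the absence of a positive equilibrium directly
into exponential decay. For impulsive feedback with $\mu_S\ge\mu_M$, it is
enough to examine the first time at which $g$ could reach its target value.

Inequality \eqref{key} uses only that births per pair decrease with the size
of each sex. It may therefore be useful for other mating and competition laws
with this property.

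\end{document}
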